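# A Lazy Momentum Algorithm for Approximate Submodular Minimization with $\widetilde{\mathcal O}(n/\epsilon^{4/3})$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular function minimization is a basic subroutine in discrete inference and structured learning. For a function on $n$ elements with values in $[-1,1]$, the best known nearly linear bound for reaching additive error $\epsilon$ is $\widetilde{\mathcal O}(n/\epsilon^2)$ evaluation queries. We give a randomized polynomial-time algorithm that uses $\widetilde{\mathcal O}(n/\epsilon^{4/3})$ queries. It runs undamped momentum dynamics on the Lovász extension with randomly quantized marginal values, and it queries a marginal only when the quantized value may have changed. The number of queries is controlled by an anti-concentration inequality that is driven by the entropy of the iterates. For integer-valued functions bounded by $M$, the bound for exact minimization improves from $\widetilde{\mathcal O}(nM^2)$ to $\widetilde{\mathcal O}(nM^{4/3})$.

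## 1. Introduction

Set functions with diminishing returns appear throughout machine learning. They describe the energies of attractive graphical models (Kolmogorov and Zabih, 2004), structured sparsity penalties and clustering objectives (Bach, 2013), and combinatorial losses in online learning (Hazan and Kale, 2012). Inference and prediction in these models require minimizing a submodular function. When the function is a black box, the standard measure of cost is the number of evaluations.

We study the approximate problem. Given a submodular $f:2^{[n]}\to[-1,1]$, the goal is to find a set whose value is within $\epsilon$ of the minimum. The Lovász extension turns this into convex minimization over a cube. The extension is piecewise linear, however, and one full subgradient already costs $n$ evaluations.

The known subquadratic query bounds are $\widetilde{\mathcal O}(n^{5/3}/\epsilon^2)$ (Chakrabarty et al., 2017), $\widetilde{\mathcal O}(n^{3/2}/\epsilon^2)$ (Hamoudi et al., 2019), and $\widetilde{\mathcal O}(n/\epsilon^2)$ (Axelrod et al., 2020). The last is nearly optimal in $n$. All three implement stochastic subgradient descent and inherit its factor $\epsilon^{-2}$, which is unavoidable for general nonsmooth convex functions in high dimension (Nemirovski and Yudin, 1983). Cutting-plane methods depend only logarithmically on $\epsilon$ but use $\widetilde{\mathcal O}(n^2)$ queries (Lee et al., 2015). It has remained open whether the exponent of $1/\epsilon$ can be reduced below $2$ while the dependence on $n$ stays nearly linear.

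We answer this question with **LQM**, a lazy quantized momentum method that uses
$$\widetilde{\mathcal O}\big(n/\epsilon^{4/3}\big)$$
queries for every bounded submodular function. Each element is a particle on the line, and the force on it is determined by its marginal value with respect to the particles above it. The force is rounded to a randomly shifted grid. Particles have bounded speed, so by submodularity a few queries certify that the rounded force on a particle will stay constant for some time. During that time the particle costs no queries.

The main difficulty is to show that these certificates last. Subgradient iterates tend to stay near the kinks of the objective, where certificates expire at once. Our momentum steps preserve volume, and we interleave them with rare Gaussian perturbations at all scales. We prove that if many particles were often near kinks, these perturbations would produce more entropy than the state space can hold. The same entropy bound controls the error caused by reusing one random grid over many steps.

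The new bound improves on both earlier approaches, up to logarithmic factors, for $n^{-3/4}\ll\epsilon\ll1$; see Table 1. The gain concerns oracle queries. The arithmetic cost of LQM is polynomial but much larger than that of Axelrod et al. (2020), and we do not show that the exponent $4/3$ is optimal.

### 1.1 Related Work

Three lines of work are relevant: oracle complexity of submodular minimization, momentum dynamics and their simulation, and entropy methods.

Polynomial-time submodular minimization goes back to Grötschel et al. (1981). Jiang (2022) obtains $\mathcal O(n^2\log n)$ queries with exponential computation, and Ene and Nguyen (2026) give a recent strongly polynomial algorithm. Graur et al. (2023) treat functions with sparse minimizers. Chakrabarty et al. (2022) prove an $\Omega(n\log n)$ lower bound for deterministic exact algorithms. A separate literature counts adaptive rounds (Chakrabarty et al., 2021, 2023).

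The closest works are Chakrabarty et al. (2017) and Axelrod et al. (2020). They combine the $\ell_1$ bound on subgradients (Jegelka and Bilmes, 2011) with the monotonicity of marginals to sample sparse stochastic subgradients. We use the same two properties to track a quantized subgradient exactly along a momentum trajectory.

The trajectory and its Lyapunov function are those of continuous-time accelerated mirror descent (Krichene et al., 2015; Wibisono et al., 2016), specialized to a positively homogeneous objective. Kinetic energies with bounded speed appear in Maddison et al. (2018). Skipping force computations until particles have moved far enough is the idea behind neighbor lists (Verlet, 1967) and kinetic data structures (Basch et al., 1999). Randomly shifted grids are classical dithered quantizers (Gray and Stockham, 1993). Our trade-off between grid size and variance mirrors the randomized quadrature rate for monotone functions (Novak, 1992).

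Controlling time averages by total entropy production comes from the theory of hydrodynamic limits (Guo et al., 1988). We also use the Gaussian log-Harnack inequality (Bobkov et al., 2001; Wang, 2010), whose short proof we include. To our knowledge, the anti-concentration inequality of Proposition 4.3 and its use for query complexity are new.

### 1.2 Organization

Section 2 fixes notation. Section 3 presents LQM and its convergence rate. Section 4 states the entropy estimates and the query complexity. Section 5 specializes to integer-valued functions, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2. Preliminaries and Notation

### 2.1 Submodular Functions and the Lovász Extension

Let $n\ge2$. A function $f:2^{[n]}\to[-1,1]$ is submodular if, for every $j$, the marginal $f(A\cup\{j\})-f(A)$ is nonincreasing in $A\subseteq[n]\setminus\{j\}$. We assume $f(\emptyset)=0$. This loses no generality, since $f$ can be replaced by $(f-f(\emptyset))/2$. Let $f^\star=\min_S f(S)$, and let $x^\star$ be the indicator vector of a minimizer.

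Let $U:\mathbb R^n\to\mathbb R$ be $n$ times the Lovász extension of $f$. For $x\in\mathbb R^n$ and $z\in\mathbb R$, define
$$
g_j(z;x)=n\big[f(A\cup\{j\})-f(A)\big],\qquad A=\{i\ne j:\ x_i>z\},
$$
and put $g_j(x)=g_j(x_j;x)$. Each such value costs two queries and lies in $[-2n,2n]$.

We use the following standard facts (Edmonds, 1970; Lovász, 1983; Jegelka and Bilmes, 2011).

- **(F1)** If $x$ has distinct coordinates, then $U(x')=\langle g(x),x'\rangle$ for every $x'$ ordered in the same way as $x$. Also $\langle g(x),x^\star\rangle\le nf^\star$.
- **(F2)** For such $x$, $\|g(x)\|_1\le3n$. Hence $U$ is $3n$-Lipschitz in $\|\cdot\|_\infty$.
- **(F3)** For $y\in[0,\tau]^n$, $U(y)=n\int_0^\tau f(\{j:y_j>z\})\,dz$.

By submodularity, $g_j(z;x)$ is nondecreasing in $z$. If $\|x'-x\|_\infty\le r$, then $\{i:x_i>z+r\}\subseteq\{i:x'_i>z\}\subseteq\{i:x_i>z-r\}$. Therefore
$$
g_j(z-r;x)\le g_j(z;x')\le g_j(z+r;x). \tag{1}
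$$

### 2.2 Accuracy and Cost Conventions

A random set $\widehat S$ is $\epsilon$-accurate if $\mathbb E f(\widehat S)-f^\star\le\epsilon$. Cost means the number of evaluations of $f$. The algorithm uses real arithmetic and draws uniform and Gaussian variables. The notation $\mathcal O$ hides absolute constants, and $\widetilde{\mathcal O}$ also hides powers of $\log(n/\epsilon)$ or $\log(nM)$.

### 2.3 Notation and Entropy

Let $\kappa(p)=\ln(1+e^p)$ and $\sigma=\kappa'$, applied coordinatewise. The function $\sigma$ takes values in $(0,1)$ and is $1/4$-Lipschitz. The letter $\zeta$ denotes an independent standard Gaussian vector in $\mathbb R^n$, so that $\mathbb E\|\zeta\|_\infty\le\sqrt{2\ln(2n)}$.

Differential entropy, in nats, is denoted by $h$. It is finite for any random vector with a bounded density and a finite second moment. We use the Donsker–Varadhan inequality
$$
\mathbb E_\mu\varphi\le \mathrm{KL}(\mu\,\|\,\nu)+\ln\mathbb E_\nu e^{\varphi}. \tag{2}
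$$

## 3. The LQM Algorithm

### 3.1 Momentum Dynamics and Quantized Marginals

The algorithm follows the dynamics $\dot X=\sigma(P)$, $\dot P=-g(X)$. Its energy is
$$
\mathcal E(X,P)=U(X)+\sum_{j=1}^n\big[\kappa(P_j)-x_j^\star P_j\big]\ \ge\ U(X). \tag{3}
$$
Formally, $\dot{\mathcal E}=\langle g(X),x^\star\rangle\le nf^\star$. This suggests that $X/T$ has error $\mathcal O(1/T)$ at time $T$. The task is to follow these dynamics with few queries.

Fix an integer horizon $T\ge2$ and set
$$
m=\lceil T^{1/3}\rceil,\qquad \Lambda=6\lceil\log_2(nT)\rceil,\qquad \delta=2^{-\Lambda},\qquad N=2T/\delta.
$$
The set of scales $\mathcal D=\{\delta,2\delta,4\delta,\dots,1/2\}$ has $\Lambda$ elements.

Let $K=\lceil\log_2n\rceil+2$. Partition $[-2^K,2^K)$ into the *bands*
$$
[-1,1),\qquad [2^{k-1},2^k),\qquad[-2^k,-2^{k-1}),\qquad k=1,\dots,K.
$$
There are at most $\Lambda$ bands. Write a band as $B=[b_B,b_B+w_B)$. Each pair $(j,B)$ has a shift $\omega_{j,B}\in[0,1)$, and the quantizer of element $j$ is
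$$
Q_j(y)=b_B+\frac{w_B}{m}\Big\lfloor \frac{m(y-b_B)}{w_B}+\omega_{j,B}\Big\rfloor,\qquad y\in B .
$$
For fixed $y\in B$ and uniform $\omega_{j,B}$, the value $Q_j(y)$ has mean $y$ and ranges over an interval of length at most $w_B/m$. We always have $|Q_j(y)-y|\le w_B/m$ and $|Q_j(y)|\le8n$.

Since $w_B\le2+|y|$ for $y\in B$, (F2) gives, for $x$ with distinct coordinates,
$$
\sum_{j=1}^n w_{B_j}\le5n,\qquad\text{where }B_j\text{ is the band containing }g_j(x). \tag{4}
$$

The *levels* of element $j$ are
$$
a_{j,B,0}=b_B,\qquad a_{j,B,i}=b_B+\frac{w_B}{m}(i-\omega_{j,B}),\quad i=1,\dots,m.
$$
The number of index pairs $(B,i)$ is $L\le(m+1)\Lambda$. The levels cut the bands into half-open intervals, called *cells*, and $Q_j$ is constant on each cell. The cells inside $B$ depend only on $\omega_{j,B}$.

The *margin* $\mu_j(x,\omega)$ is the largest $r\in\{0\}\cup\mathcal D\cup\{1\}$ for which both $g_j(x_j-r;x)$ and $g_j(x_j+r;x)$ lie in the cell containing $g_j(x)$.

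### 3.2 Our Algorithm

Algorithm 1 has three operations. A *move* is a momentum step with the stored force $q$. A *shake* adds Gaussian noise to the position. A *redraw* renews one shift. The counter $s$ bounds the distance traveled in $\|\cdot\|_\infty$. An element is evaluated again only when this counter has advanced by more than half of its stored margin, or when the shift of its current band changes.

> **Algorithm 1: LQM**
>
> **Input:** an evaluation oracle for $f$ and a horizon $T$.
>
> 1. Draw all coordinates of $X,P\in\mathbb R^n$ and all shifts $\omega_{j,B}$ independently and uniformly from $[0,1)$. Set $Y\leftarrow0$ and $s\leftarrow0$. Call Evaluate$(j)$ for every $j$.
> 2. For $t=0,\dots,N-1$, do Steps 3–5.
> 3. Independently of the past, choose at most one of the following operations.
>    - *Move*, with probability $1/2$. Set $P\leftarrow P-\delta q$. Then set $X\leftarrow X+\delta\sigma(P)$ and $Y\leftarrow Y+\delta\sigma(P)$.
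>    - *Shake at scale* $d\in\mathcal D$, with probability $p_d=1/(Nd\Lambda^2)$. Draw $\zeta$, and set $X\leftarrow X+d\zeta$ and $s\leftarrow s+d\|\zeta\|_\infty$.
>    - *Redraw* $(j,B)$, with probability $p_B=\delta mw_B/2$. Replace $\omega_{j,B}$ by a fresh uniform variable.
> 4. Set $s\leftarrow s+\delta$.
> 5. Call Evaluate$(j)$ for every $j$ such that $s-s_j>r_j/2$ or $\omega_{j,B_j}$ has just been redrawn.
>
> **Output:** the set $\widehat S$ of smallest value among the sets $\{j:Y_j>z\}$, $z\in\mathbb R$.
>
> **Evaluate$(j)$:** Compute $g_j(X)$, and $g_j(X_j\pm r;X)$ for all $r\in\mathcal D\cup\{1\}$. Store the band $B_j$ of $g_j(X)$, together with $q_j=Q_j(g_j(X))$, $r_j=\mu_j(X,\omega)$, and $s_j=s$.

Step 3 is well defined. The shake probabilities sum to at most $1/(T\Lambda^2)\le1/4$, and the redraw probabilities sum to at most $8\delta mn^2\le1/4$. One call to Evaluate costs $\mathcal O(\Lambda)$ queries. Since $\mathbb E\|\zeta\|_\infty\le\Lambda$, the expected total length of all shakes is
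$$
N\sum_{d\in\mathcal D}p_d\,d\,\mathbb E\|\zeta\|_\infty\le1. \tag{5}
$$

### 3.3 Convergence Analysis

Let $Z^t=(X^t,P^t,\omega^t)$ be the state at the start of iteration $t$. The first statement shows that lazy evaluation introduces no error.

**Proposition 3.1.** *At the start of every iteration and for every $j$, the stored band $B_j$ contains $g_j(X^t)$, and $q_j=Q_j(g_j(X^t))$. In particular, $(Z^t)$ is a Markov chain.*

The rate suggested by the continuous dynamics holds up to a logarithm.

**Theorem 3.2.** *The output of LQM satisfies $\mathbb Ef(\widehat S)-f^\star=\mathcal O(\Lambda/T)$.*

**Remark 3.3.** The choice of $m$ has a simple informal explanation. A force of order one has rounding error of order $1/m$, and its shift lasts for a time of order $1/m$. The momentum error therefore accumulates variance of order $T/m^3$, which is bounded when $m=T^{1/3}$.

## 4. Why LQM Improves the Query Complexity

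### 4.1 Entropy Production and Anti-Concentration

Define the entropy gained by a shake and by a redraw at iteration $t$:
$$
\Gamma^t_d=h(X^t+d\zeta,P^t,\omega^t)-h(Z^t),\qquad
I^t_{j,B}=-h\big(\omega^t_{j,B}\,\big|\,\text{all other coordinates of }Z^t\big).
$$
Both are nonnegative. The second is the expected KL divergence of the conditional law of $\omega^t_{j,B}$ from the uniform law.

**Lemma 4.1 (Entropy budget).** *Each $Z^t$ has a density bounded by $1$ and a finite second moment. Moreover,*
$$
\sum_{t=0}^{N-1}\Big(\sum_{d\in\mathcal D}p_d\,\Gamma^t_d+\sum_{j,B}p_B\,I^t_{j,B}\Big)\le n\Lambda. \tag{6}
$$

The next definition describes the positions at which a marginal crosses a level.

**Definition 4.2.** A *threshold system* is a family $\theta=(\theta_1,\dots,\theta_n)$ of functions on $\mathbb R^n$. Each $\theta_j$ is either an infinite constant, or is real-valued, $1$-Lipschitz in $\|\cdot\|_\infty$, and independent of $x_j$. We write
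$$
C_d(x)=\#\{j:\ |x_j-\theta_j(x)|\le d\}.
$$

A random vector whose entropy grows little under Gaussian noise cannot have many coordinates near their thresholds. No independence between its coordinates is needed.

**Proposition 4.3 (Anti-concentration).** *Let $X\in\mathbb R^n$ have a bounded density and a finite second moment, and put $\Gamma_d=h(X+d\zeta)-h(X)$. For every threshold system and every $d\in\mathcal D\cup\{1\}$,*
$$
\mathbb E\,C_d(X)\le10\,d\,\Big(n+\Lambda\sum_{d'\in\mathcal D}\frac{\Gamma_{d'}}{d'}\Big).
$$

Together with Lemma 4.1, this gives anti-concentration along the run.

**Corollary 4.4.** *There are numbers $A_0,\dots,A_{N-1}$ with $\frac1N\sum_tA_t\le20n\Lambda^4$ and the following property. For every $t$, every threshold system depending measurably on $(P^t,\omega^t)$, and every $d\in\mathcal D\cup\{1\}$,*
$$
\mathbb E\,C_d(X^t)\le dA_t .
$$

### 4.2 Query Complexity

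An element with margin $d$ is evaluated about $1/d$ times per unit time. By Corollary 4.4, each level index $(B,i)$ accounts for only $\widetilde{\mathcal O}(nd)$ such elements on average. This leads to the following bound.

**Theorem 4.5.** *The expected number of queries made by LQM is $\mathcal O(nT^{4/3}\Lambda^7)$.*

Theorems 3.2 and 4.5 give the main result.

**Theorem 4.6 (LQM complexity).** *Let $f:2^{[n]}\to[-1,1]$ be submodular and let $\epsilon\in(0,1/2]$. A randomized algorithm running in time $\mathrm{poly}(n/\epsilon)$ returns an $\epsilon$-accurate set using*
$$
\mathcal O\Big(\frac{n}{\epsilon^{4/3}}\log^9\frac n\epsilon\Big)
$$
*queries in expectation. For $\beta\in(0,1/2]$, at an extra factor $\mathcal O(\log(1/\beta))$ in cost, the query bound holds on every run and $f(\widehat S)\le f^\star+\epsilon$ with probability at least $1-\beta$.*

**Table 1.** Evaluation queries for submodular minimization on $n$ elements.

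| Method | $\epsilon$-accurate, values in $[-1,1]$ | Exact, integer values in $[-M,M]$ |
|---|---|---|
| Cutting planes (Lee et al., 2015) | $\widetilde{\mathcal O}(n^2)$ | $\widetilde{\mathcal O}(n^2)$ |
| Chakrabarty et al. (2017) | $\widetilde{\mathcal O}(n^{5/3}/\epsilon^2)$ | $\widetilde{\mathcal O}(nM^3)$ |
| Axelrod et al. (2020) | $\widetilde{\mathcal O}(n/\epsilon^2)$ | $\widetilde{\mathcal O}(nM^2)$ |
| **LQM, this paper** | $\widetilde{\mathcal O}(n/\epsilon^{4/3})$ | $\widetilde{\mathcal O}(nM^{4/3})$ |

## 5. Integer-Valued Specialization

For integer-valued functions, an error below one means exact minimization. If the marginals take few values, they can also be tracked without quantization.

**Corollary 5.1.** *Let $f:2^{[n]}\to\mathbb Z\cap[-M,M]$ be submodular. An exact minimizer can be found with probability at least $1-1/n$ using $\widetilde{\mathcal O}(nM^{4/3})$ queries. If all marginals are known to lie in $[-\Delta,\Delta]$ for an integer $\Delta\ge1$, then $\widetilde{\mathcal O}(nM\min\{\Delta,M^{1/3}\})$ queries suffice.*

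The bound of Axelrod et al. (2020) is subquadratic for $M\ll n^{1/2}$. Corollary 5.1 extends this range to $M\ll n^{3/4}$.

## 6. Discussion

The factor $\epsilon^{-2}$ of the subgradient method is not intrinsic to submodular minimization with nearly linearly many queries. Momentum reduces the time horizon to $\widetilde{\mathcal O}(1/\epsilon)$, and each unit of time costs $\widetilde{\mathcal O}(n/\epsilon^{1/3})$ queries.

Three questions remain. The factor $\epsilon^{-1/3}$ comes only from quantization, so it is natural to ask whether $\widetilde{\mathcal O}(n/\epsilon)$ queries always suffice. LQM also takes polynomially many very small steps, and we have no implementation whose arithmetic cost matches its query count. Finally, the algorithm is highly sequential, and we do not know whether the same number of queries can be arranged in few adaptive rounds.

## Appendix A. Proofs for the Convergence Results

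### A.1 Proof of Proposition 3.1

Let $x$ be the position at the most recent evaluation of $j$. Since that evaluation, $\omega_{j,B_j}$ has not changed, and $\|X^t-x\|_\infty\le s-s_j\le r_j/2$. By (1) and monotonicity in $z$,
$$
g_j(x_j-r_j;x)\le g_j(X^t)\le g_j(x_j+r_j;x).
$$
Both bounds lie in the cell of $g_j(x)$, so $g_j(X^t)$ lies in that cell as well. ∎

### A.2 Proof of Theorem 3.2

We use Lemma 4.1 and Corollary 4.4, which are proved independently in Appendix B. Since $X^t$ has a density, its coordinates are almost surely distinct.

*Step 1. Energy change in one move.* Fix a state $(X,P,\omega)$. Write $g=g(X)$, $v=\sigma(P)$, $P'=P-\delta q$, $v'=\sigma(P')$, and $X'=X+\delta v'$. Convexity of $\kappa$ gives
$$
\kappa(P'_j)-\kappa(P_j)\le-\delta v_j'q_j .
$$
Let $F$ be the event that two coordinates of $X$ are within $\delta$ of each other. Outside $F$, the vectors $X$ and $X'$ have the same order. By (F1) and (F2),
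$$
U(X')-U(X)\le\delta\langle g,v'\rangle+6n\delta\,\mathbf 1_F .
$$
Adding these bounds and the change $\delta\langle q,x^\star\rangle$ of the linear term in (3), we get
$$
\mathcal E(X',P')-\mathcal E(X,P)\le\delta\langle g,x^\star\rangle+\delta\langle g-q,\,v'-x^\star\rangle+6n\delta\,\mathbf 1_F .
$$
We have $\|g-q\|_1\le5n$ by (4), and $\|v'-v\|_\infty\le\delta\|q\|_\infty/4\le2n\delta$. Using (F1) again,
$$
\mathcal E(X',P')-\mathcal E(X,P)\le\delta\Big[nf^\star+\langle g-q,\,v-x^\star\rangle+10n^2\delta+6n\mathbf 1_F\Big]. \tag{7}
$$

*Step 2. The quantization error.* Fix $t$, $j$ and $B$, and condition on all coordinates of $Z^t$ except $\omega_{j,B}$. This fixes $g_j$ and $v_j$. Consider
$$
\varphi(\omega_{j,B})=\mathbf 1\{g_j\in B\}\,\big(g_j-Q_j(g_j)\big)(v_j-x_j^\star).
$$
Under the uniform law, $\varphi$ has mean zero and ranges over an interval of length at most $\mathbf 1\{g_j\in B\}\,w_B/m$. Apply (2) to $\varphi/(mw_B)$, with $\mu$ the conditional law of the shift and $\nu$ uniform. Bounding the exponential moment by Hoeffding's lemma and removing the conditioning gives
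$$
\mathbb E\varphi\le mw_B\,I^t_{j,B}+\frac{w_B}{8m^3}\Pr(g_j\in B).
$$
Now sum over $j$, $B$ and $t$. By (4), (6), and the identity $N\delta/2=T$,
$$
\frac\delta2\sum_{t}\mathbb E\langle g-q,\,v-x^\star\rangle
\le\sum_{t}\sum_{j,B}p_BI^t_{j,B}+\frac{5nT}{8m^3}\le n\Lambda+n. \tag{8}
$$

*Step 3. The discretization error.* For $k=1,\dots,n-1$, the functions $\theta_j(x)=x_{j+k}$, with indices taken modulo $n$, form a threshold system. By Corollary 4.4 and a union bound, $\Pr(F)\le n\delta A_t$ at iteration $t$. The expected total contribution of the last two terms of (7) is therefore at most
$$
Tn^2\delta\,(10+120n\Lambda^4)=\mathcal O(n),
$$
because $Tn^2\delta\le2^{-2\Lambda/3}$.

*Step 4. Summation.* Redraws do not change $\mathcal E$. By (F2) and (5), shakes increase it by at most $3n$ in expectation over the whole run. The initial energy is at most $3n$. In each iteration a move has probability $1/2$, independently of $Z^t$. Combining (3), (7), (8) and Step 3,
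$$
\mathbb E\,U(X^N)\le\mathbb E\,\mathcal E(X^N,P^N)\le Tnf^\star+\mathcal O(n\Lambda). \tag{9}
$$

*Step 5. Rounding.* The vector $X^N-Y$ is the sum of $X^0$ and all shakes. Hence $\mathbb E\|X^N-Y\|_\infty\le2$ by (5), and $\mathbb EU(Y)\le\mathbb EU(X^N)+6n$.

Let $\tau$ be $\delta$ times the number of moves. Then $Y\in[0,\tau]^n$, and (F3) gives $U(Y)\ge n\tau f(\widehat S)$. The number of moves is binomial, so $\mathbb E|\tau-T|\le\delta\sqrt N/2\le1$. Since $|f|\le1$,
$$
nT\,\mathbb Ef(\widehat S)\le\mathbb EU(Y)+n\le\mathbb EU(X^N)+7n .
$$
Substituting (9) and dividing by $nT$ proves the theorem. ∎

## Appendix B. Proofs of the Entropy Estimates

### B.1 Proof of Lemma 4.1

*Step 1. Effect of each operation.* The initial state is uniform on a unit cube, so $h(Z^0)=0$. By Proposition 3.1, a move is the composition of two maps. The first adds to $P$ a measurable function of $(X,\omega)$. The second adds to $X$ a function of $P$. Each is a bijection that preserves Lebesgue measure, by Fubini's theorem. A move therefore preserves both the entropy and the bound on the density.

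A shake convolves the density with a Gaussian in $X$ and raises the entropy by $\Gamma^t_d$. A redraw averages the density over one shift and raises the entropy by $I^t_{j,B}$. Neither increases the supremum of the density. All three operations keep second moments finite.

*Step 2. One iteration.* The law of $Z^{t+1}$ is a mixture, with fixed weights, of the laws in Step 1 and the unchanged law. By concavity of entropy,
$$
h(Z^{t+1})\ge h(Z^t)+\sum_dp_d\Gamma_d^t+\sum_{j,B}p_BI^t_{j,B}.
$$
The left side of (6) is thus at most $h(Z^N)$.

*Step 3. The final entropy.* Each shift lies in $[0,1)$ and has entropy at most zero. Since $|P^N_j|\le1+8nN\delta=1+16nT$, we have $h(P^N_j)\le\ln(33nT)$.

The coordinate $X_j^N$ is a number in $[0,1+2T]$ plus a sum of shakes. That sum has mean zero and variance $N\sum_dp_dd^2\le1$. Hence $\mathbb E(X_j^N)^2\le13T^2$, and comparison with a Gaussian gives $h(X_j^N)\le\ln(15T)$. By subadditivity,
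$$
h(Z^N)\le n\ln(495\,nT^2)\le n\Lambda,
$$
where the last inequality uses $nT\ge4$. ∎

### B.2 An Entropy Comparison

**Lemma B.1.** *Let $X$ and $X'$ be random vectors on the same probability space, each with a bounded density and a finite second moment. For every $d>0$,*
$$
h(X')\le h(X+d\zeta)+\frac{\mathbb E\|X'-X\|_2^2}{2d^2}.
$$

*Proof.* Let $\rho$ be the density of $X+d\zeta$. The function $\bar\rho(y)=\mathbb E\rho(y+d\zeta)$ is also a probability density. Apply (2) with $\varphi=\ln\rho$ to the Gaussians with covariance $d^2\mathrm I_n$ and means $x$ and $x'$:
$$
\mathbb E\ln\rho(x+d\zeta)\le\frac{\|x-x'\|_2^2}{2d^2}+\ln\bar\rho(x').
$$
Take the expectation over $(x,x')=(X,X')$. The left side becomes $-h(X+d\zeta)$. Nonnegativity of the KL divergence gives $\mathbb E\ln\bar\rho(X')\le-h(X')$, and the claim follows. ∎

### B.3 Proof of Proposition 4.3

Put $c_d=\mathbb EC_d(X)/d$ and $\lambda=1/\Lambda\le1/2$. Fix $d\in\mathcal D$. We compare $c_d$ with $c_{2d}$.

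*Step 1. A map that pushes coordinates away from their thresholds.* Let $\psi$ be the odd function with
$$
\psi(z)=z\ \text{ on }[0,d],\qquad\psi(z)=2d-z\ \text{ on }[d,2d],\qquad\psi(z)=0\ \text{ on }[2d,\infty].
$$
Define
$$
u_j(x)=\frac\lambda2\,\psi\big(x_j-\theta_j(x)\big),\qquad X'=X+u(X).
$$
The function $\psi$ is $1$-Lipschitz, and $x_j-\theta_j(x)$ is $2$-Lipschitz in $\|\cdot\|_\infty$ when $\theta_j$ is finite. So $u$ is $\lambda$-Lipschitz from $\ell_\infty$ to $\ell_\infty$. By the contraction principle, $x\mapsto x+u(x)$ is a bi-Lipschitz bijection of $\mathbb R^n$.

Let $J$ be the Jacobian matrix of $u$, which exists almost everywhere. The change-of-variables formula shows that $X'$ has a bounded density and that
$$
h(X')-h(X)=\mathbb E\ln\big|\det(\mathrm I_n+J(X))\big|. \tag{10}
$$

*Step 2. A lower bound on the entropy change.* Every row of $J$ has $\ell_1$ norm at most $\lambda$, so every eigenvalue has modulus at most $\lambda$. Row $j$ vanishes when $|x_j-\theta_j(x)|>2d$. Thus $J$ has at most $C_{2d}(x)$ nonzero eigenvalues.

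For complex $|z|\le1/2$ we have $\ln|1+z|\ge\operatorname{Re}z-|z|^2$. Summing over the eigenvalues,
$$
\ln|\det(\mathrm I_n+J)|\ge\operatorname{tr}J-\lambda^2C_{2d}.
$$
Because $\theta_j$ does not depend on $x_j$, the diagonal entries are $J_{jj}=\frac\lambda2\psi'(x_j-\theta_j(x))$ almost everywhere. Hence
$$
\operatorname{tr}J=\frac\lambda2\big[C_d-(C_{2d}-C_d)\big]=\lambda\Big(C_d-\frac{C_{2d}}2\Big).
$$
Substituting into (10),
$$
h(X')-h(X)\ge\lambda d\,(c_d-c_{2d})-2\lambda^2d\,c_{2d}. \tag{11}
$$

*Step 3. An upper bound on the entropy change.* We have $\|u(x)\|_2^2\le\lambda^2d^2C_{2d}(x)/4$. Lemma B.1 gives
$$
h(X')-h(X)\le\Gamma_d+\frac{\lambda^2d}{4}\,c_{2d}. \tag{12}
$$

*Step 4. Iteration over scales.* From (11) and (12),
$$
c_d\le\Big(1+\frac{9}{4\Lambda}\Big)c_{2d}+\frac{\Lambda\Gamma_d}{d}.
$$
Start from $c_1\le n$ and apply this inequality at most $\Lambda$ times. All $\Gamma_{d'}$ are nonnegative, and $(1+\frac9{4\Lambda})^\Lambda\le e^{9/4}<10$. This proves the proposition. ∎

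### B.4 Proof of Corollary 4.4

Let $W=(P^t,\omega^t)$. Its entropy is finite, because $W$ is bounded and $h(W)\ge h(Z^t)-h(X^t)>-\infty$. For almost every value of $W$, the conditional law of $X^t$ has a bounded density and a finite second moment.

Apply Proposition 4.3 to this conditional law and integrate over $W$. By the chain rule, $h(X^t+d\zeta\mid W)-h(X^t\mid W)=\Gamma_d^t$. The bound $\mathbb EC_d(X^t)\le dA_t$ therefore holds with
$$
A_t=10\Big(n+\Lambda\sum_{d\in\mathcal D}\frac{\Gamma^t_d}{d}\Big).
$$
Since $p_d=1/(Nd\Lambda^2)$, (6) gives $\frac1N\sum_t\sum_d\Gamma_d^t/d\le n\Lambda^3$. Hence $\frac1N\sum_tA_t\le20n\Lambda^4$. ∎

## Appendix C. Proofs for the Complexity Results

### C.1 Proof of Theorem 4.5

We count calls to Evaluate. There are $n$ initial calls. Every later call is caused either by a redraw or by the counter $s$, and we call the second kind an *expiry*. Write $\mu_j^t=\mu_j(X^t,\omega^t)$.

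*Step 1. Calls caused by redraws.* Given $Z^t$, their expected number in iteration $t$ is $\sum_jp_{B_j}\le5\delta mn/2$, by Proposition 3.1 and (4). Their expected total is at most $5mnT$.

*Step 2. Charging expiries to small margins.* Let $\ell_t\ge\delta$ be the increase of $s$ in iteration $t$. Suppose that $j$ is evaluated at state $Z^{t_0}$ with margin $r$, and that its next evaluation, at state $Z^{t_1}$, is an expiry. We claim that
$$
\sum_{t=t_0}^{t_1-1}\frac{4\ell_t}{\max\{\mu_j^t,\delta\}}\ge1. \tag{13}
$$
If $r=0$, the first term alone is at least $4$. If $r>0$, then $\sum_{t=t_0}^{t_1-1}\ell_t>r/2$, so it suffices to show that $\mu_j^t\le2r$ for $t_0\le t<t_1$. This is immediate when $r=1$.

Let $0<r<1$ and $x=X^{t_0}$. By maximality of $r$, one of the two values $g_j(x_j\pm2r;x)$ lies outside the cell of $g_j(x)$. Suppose that $g_j(x_j+2r;x)$ lies above it; the other case is symmetric. For $t_0\le t<t_1$ we have $\|X^t-x\|_\infty\le r/2$, and $g_j(X^t)$ remains in the same cell, as shown in Section A.1. By (1),
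$$
g_j(X_j^t+3r;X^t)\ge g_j(x_j+2r;x).
$$
Hence $\mu_j^t<3r$. Margins are zero or powers of two, so $\mu_j^t\le2r$. This proves (13).

The variable $\ell_t$ is independent of $Z^t$, and $\mathbb E\ell_t\le\delta+1/N\le2\delta$ by (5). For each $j$, the intervals in (13) are disjoint. Therefore
$$
\mathbb E[\text{number of expiries}]\le8\delta\sum_{t=0}^{N-1}\mathbb E\sum_{j=1}^n\frac1{\max\{\mu_j^t,\delta\}}. \tag{14}
$$

*Step 3. Small margins imply nearby thresholds.* For each of the $L$ index pairs $(B,i)$, define
$$
\theta_j^{B,i}(x)=\inf\{z:\ g_j(z;x)\ge a_{j,B,i}\}.
$$
This function does not depend on $x_j$. The limits of $g_j(z;x)$ as $z\to\pm\infty$ do not depend on $x$, so $\theta_j^{B,i}$ is either an infinite constant or finite everywhere. In the finite case it is $1$-Lipschitz in $\|\cdot\|_\infty$, by (1). Thus each $\theta^{B,i}$ is a threshold system determined by $\omega^t$.

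Suppose that $\mu_j^t<d$ for some $d\in\mathcal D\cup\{1\}$. Then some level satisfies
$$
g_j(X_j^t-d;X^t)<a_{j,B,i}\le g_j(X_j^t+d;X^t),
$$
and hence $|X_j^t-\theta_j^{B,i}(X^t)|\le d$. Applying Corollary 4.4 to each of the $L$ systems,
$$
\mathbb E\,\#\{j:\mu_j^t<d\}\le L\,d\,A_t. \tag{15}
$$

*Step 4. Summation over scales.* For every possible margin $\mu$,
$$
\frac1{\max\{\mu,\delta\}}\le1+\sum_{d\in\mathcal D\cup\{1\}}\frac2d\,\mathbf 1\{\mu<d\}.
$$
Combining this with (14), (15), and $N\delta=2T$,
$$
\mathbb E[\text{number of expiries}]\le8\delta\sum_{t=0}^{N-1}\big(n+2(\Lambda+1)LA_t\big)=\mathcal O(nTL\Lambda^5). \tag{16}
$$
Each call costs $\mathcal O(\Lambda)$ queries, and the output costs at most $n+1$ more. Since $L=\mathcal O(T^{1/3}\Lambda)$, the expected total is $\mathcal O(nT^{4/3}\Lambda^7)$. ∎

### C.2 Proof of Theorem 4.6

Take $T=\lceil c\,\epsilon^{-1}\ln(n/\epsilon)\rceil$. Then $\Lambda=\mathcal O(\ln(n/\epsilon)+\ln c)$, so Theorem 3.2 gives expected error at most $\epsilon$ when the absolute constant $c$ is large enough. Theorem 4.5 bounds the expected number of queries by $\mathcal O(n\epsilon^{-4/3}\log^{25/3}(n/\epsilon))$. The number of iterations is $N\le2T(2nT)^6$, and each takes polynomial time.

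For the second statement, run the algorithm with target $\epsilon/4$, and abort it once it exceeds four times its expected query bound. The error $f(\widehat S)-f^\star$ is nonnegative. By two applications of Markov's inequality, the run finishes with error at most $\epsilon$ with probability at least $1/2$. Make $\lceil\log_2(1/\beta)\rceil$ independent runs and return the best set found, or $\emptyset$ if all runs abort. ∎

### C.3 Proof of Corollary 5.1

For the first bound, apply Theorem 4.6 to $(f-f(\emptyset))/(2M)$ with $\epsilon=1/(4M)$ and $\beta=1/n$.

For the second, every value $g_j(z;x)$ of the normalized function lies in $\{nk/(2M):k\in\mathbb Z,\ |k|\le\Delta\}$. Use these $L=2\Delta+1$ numbers as the levels, so that each cell contains one possible value. Take $Q_j$ to be the identity, and omit the shifts and redraws.

Proposition 3.1, Lemma 4.1 and Corollary 4.4 hold with the same proofs. In Theorem 3.2, the left side of (8) is now zero. By (16), the expected number of queries is $\mathcal O(nT\Delta\Lambda^6)$. Choosing $T=\widetilde{\mathcal O}(M)$ and repeating as in Section C.2 gives $\widetilde{\mathcal O}(nM\Delta)$ queries. Running the variant with the smaller bound proves the claim. ∎

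## References

Axelrod, B., Liu, Y. P., Sidford, A. (2020). Near-optimal approximate discrete and continuous submodular function minimization. *SODA*. arXiv:1909.00171.

Bach, F. (2013). Learning with submodular functions: a convex optimization perspective. *Foundations and Trends in Machine Learning* 6.

Basch, J., Guibas, L. J., Hershberger, J. (1999). Data structures for mobile data. *Journal of Algorithms* 31.

Bobkov, S. G., Gentil, I., Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées* 80.

Chakrabarty, D., Chen, Y., Khanna, S. (2021). A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. arXiv:2111.07474.

Chakrabarty, D., Graur, A., Jiang, H., Sidford, A. (2022). Improved lower bounds for submodular function minimization. *FOCS*. arXiv:2207.04342.

Chakrabarty, D., Graur, A., Jiang, H., Sidford, A. (2023). Parallel submodular function minimization. *NeurIPS*. arXiv:2309.04643.

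Chakrabarty, D., Lee, Y. T., Sidford, A., Wong, S. C. (2017). Subquadratic submodular function minimization. *STOC*. arXiv:1610.09800.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Ene, A., Nguyen, H. L. (2026). A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.

Graur, A., Jiang, H., Sidford, A. (2023). Sparse submodular function minimization. *FOCS*. arXiv:2309.16632.

Gray, R. M., Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory* 39.

Grötschel, M., Lovász, L., Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* 1.

Guo, M. Z., Papanicolaou, G. C., Varadhan, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. *Communications in Mathematical Physics* 118.

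Hamoudi, Y., Rebentrost, P., Rosmanis, A., Santha, M. (2019). Quantum and classical algorithms for approximate submodular function minimization. *Quantum Information and Computation* 19.

Hazan, E., Kale, S. (2012). Online submodular minimization. *Journal of Machine Learning Research* 13.

Jegelka, S., Bilmes, J. (2011). Online submodular minimization for combinatorial structures. *ICML*.

Jiang, H. (2022). Minimizing convex functions with rational minimizers. *Journal of the ACM* 70.

Kolmogorov, V., Zabih, R. (2004). What energy functions can be minimized via graph cuts? *IEEE Transactions on Pattern Analysis and Machine Intelligence* 26.

Krichene, W., Bayen, A., Bartlett, P. L. (2015). Accelerated mirror descent in continuous and discrete time. *NeurIPS*.

Lee, Y. T., Sidford, A., Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.

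Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.

Maddison, C. J., Paulin, D., Teh, Y. W., O'Donoghue, B., Doucet, A. (2018). Hamiltonian descent methods. arXiv:1809.05042.

Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Novak, E. (1992). Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society* 115.

Verlet, L. (1967). Computer "experiments" on classical fluids. I. *Physical Review* 159.

Wang, F.-Y. (2010). Harnack inequalities on manifolds with boundary and applications. *Journal de Mathématiques Pures et Appliquées* 94.

Wibisono, A., Wilson, A. C., Jordan, M. I. (2016). A variational perspective on accelerated methods in optimization. *Proceedings of the National Academy of Sciences* 113.
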